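\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Limited-Memory Stochastic Quasi-Newton Optimization on Riemannian Manifolds at the Rate of the Best Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variance-reduced L-BFGS method on Riemannian manifolds whose linear rate improves with the available memory. For a strongly convex average of $N$ convex functions, the cost of gaining one digit of accuracy is $O(N+\kappa_*)$ component evaluations, after an explicit initial cost that does not depend on the accuracy. Here $\kappa_*$ is the condition number under the best preconditioner that the memory can afford, and the method is not told this preconditioner. Memory of order $r\log\kappa$ suffices to correct $r$ outlying eigenvalues at either end of the spectrum, and the ordinary condition number $\kappa$ then no longer affects the rate. The bounds are global and contain neither the sectional curvature nor the dimension. We illustrate them on problems with outlying eigenvalues and on penalized Karcher means.
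\end{abstract}

\section{Introduction}

Many estimation problems ask for the minimizer of a large finite sum over a Riemannian manifold. Two quantities dominate the cost of solving them: the number $N$ of summands and the condition number $\kappa$. Variance reduction separates the two. Up to a logarithm of the accuracy, Riemannian SVRG needs $O(N+\zeta\kappa^2)$ gradients, where $\zeta$ depends on the curvature \cite{rsvrg,demidovich}. Recursive gradient estimators \cite{rsrg} give the curvature-free count $O(N+\sqrt N\kappa)$ \cite{rspider,demidovich}, and give $O(N+\kappa)$ for convex summands in Euclidean space \cite{sarah}. Momentum is no general remedy for a large $\kappa$ on manifolds. Already on the hyperbolic plane, deterministic first-order methods can need $\kappa$ queries up to logarithmic factors \cite{cb}.

Quasi-Newton methods such as L-BFGS \cite{liu} try instead to change the condition number. Roychowdhury \cite{roy} combined L-BFGS with SVRG on manifolds, using constant stepsizes. His Proposition~1 bounds the expected error after $T$ outer iterations by $\kappa\beta^T$ times the initial error, without curvature assumptions. Kasai, Sato and Mishra \cite{rsqn} analyzed a related method with retractions. These analyses, like their Euclidean predecessors, pass through the worst possible condition number of the L-BFGS matrix. With $M$ correction pairs in dimension $d$, this number is bounded by $((d+M)\kappa)^{d+M}$ in \cite{moritz} and by about $(M+1)\kappa^{M+1}$ in \cite{zhao}. The guarantees therefore deteriorate exponentially with the memory.\footnote{The result of \cite{roy} also has $\beta<1$ as a hypothesis. Minimizing its constant $p$ over the stepsize gives $p\ge\kappa-1/\kappa$, and $p>1$ forces $\beta\ge1$. The hypothesis thus fails when $\kappa\ge2$.} In the Euclidean case the sharper bound gives an inner loop of length about $M\kappa^{M+2}$.

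Provable gains from preconditioning are known in Euclidean space. Sketches of the top of the Hessian spectrum speed up SVRG on quadratics and on objectives whose Hessians vary little \cite{gonen,promise}. Full-memory BFGS has explicit global rates \cite{bn,jjm}. Multidimensional backtracking \cite{kunstner} and online scaling \cite{osgm} compete with the best fixed preconditioner using full gradients, and online scaling has recently been applied across the epochs of SVRG \cite{sosgm}. We know of no result, even in Euclidean space, that attains the additive cost $N+\kappa_*$ for the best low-rank preconditioner from first-order information and limited memory. We prove such a result on manifolds.

\noindent{\bf Contributions:}

\textbf{1.} We construct a limited-memory method whose error after $T$ outer iterations is, in every run, at most $\kappa(2/3)^{T-T_0}$ times the initial error. Apart from an explicit initial cost, an outer iteration takes $O(N+\kappa_*)$ evaluations in expectation (Proposition~\ref{prop:main}). The value of $\kappa_*$ need not be known (Proposition~\ref{prop:adapt}).

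\textbf{2.} Under the convexity and smoothness assumptions of \cite{roy} one can always take $\kappa_*=\lceil\kappa\rceil$. With a few outlying eigenvalues, $\kappa_*$ can stay bounded as $\kappa\to\infty$. We prove that the iterates stay in the region where the assumptions hold, rather than assuming it.

\textbf{3.} Two tools drive the proof. One is a potential that treats overestimates and underestimates of the Hessian symmetrically. The other is a bisection that finds, with $O(N+\kappa_*)$ evaluations up to logarithms, a badly scaled summand that sampling has missed.

Our method differs from that of \cite{roy} in its gradient estimator, its correction pairs, and an acceptance test that uses function values. We make no claim about the unmodified algorithm.

\section{Preliminaries}

\subsection{Riemannian geometry}

Let $\mathcal M$ be a complete connected Riemannian manifold of finite dimension $d$, with exponential map $\Exp$. We write $\nabla f$ and $\nabla^2f$ for the Riemannian gradient and Hessian. For a positive definite operator $A$ on a tangent space, $\|v\|_A^2=\ip{v}{Av}$. The operator $vv^*$ maps $w$ to $\ip{v}{w}v$. Logarithms are to base $2$.

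A \emph{path} is a finite concatenation of geodesic segments. Parallel transport along a path is an isometry, and we use it to identify all tangent spaces along the path with the first one. Sums of vectors and comparisons of operators at different points of a path are meant in this sense. We never compare transports along two different paths, which is why no curvature bound is needed.

\subsection{Convexity and smoothness on manifolds}

A $C^2$ function $h$ is geodesically convex if $\nabla^2h\succeq0$. It is $S$-strongly convex on a set if $\nabla^2h\succeq SI$ there. A convex $h$ is $L$-smooth on a set if $\nabla^2h\preceq LI$ there. Along the segment from $x$ to $x'=\Exp_x(s)$,
\begin{equation}\label{eq:secant}
\nabla h(x')-\nabla h(x)=As,\qquad A=\int_0^1\nabla^2h(\Exp_x(\tau s))\,d\tau .
\end{equation}
If $h$ is convex, then also
\begin{equation}\label{eq:convex}
h(x')-h(x)\le\ip{\nabla h(x')}{s}.
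\end{equation}

\section{Stochastic Riemannian L-BFGS with selected pairs}

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathcal M$. One \emph{evaluation} returns the value and gradient of one $f_i$ at one point.

\subsection{The Algorithm}

The memory holds correction pairs $(z,y)$ at the current outer iterate $x^t$. They define an operator $B$ by successive BFGS updates of $\sigma I$:
\begin{equation}\label{eq:bfgs}
B_+=B-\frac{(Bz)(Bz)^*}{\ip{z}{Bz}}+\frac{yy^*}{\ip{z}{y}} .
\end{equation}
Products with $H=B^{-1}$ are computed by the two-loop recursion \cite{nw}.

Each outer iteration consists of one or more \emph{attempts}, described in Algorithm~\ref{alg:main}. An attempt holds $H$ fixed and follows a path $x_0=x^t$, $x_{k+1}=\Exp_{x_k}(s_k)$. Along this path we write
\[
g_k=\nabla f(x_k),\qquad y_{k,i}=\nabla f_i(x_{k+1})-\nabla f_i(x_k),\qquad \bar y_k=g_{k+1}-g_k .
\]
We call $y=y_{k,i}$ \emph{stiff} if $\|y\|_H^2>8\ip{s_k}{y}$. To \emph{contract along $v$} is to store the pair $(Hv,2v)$. To \emph{expand along $v$} is to store $(Hv,v/2)$. Either operation ends the attempt, and the pair is transported back along the path to $x^t$. An attempt that is not accepted leaves $x^t$ unchanged.

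\begin{algorithm}[t]
\caption{Riemannian stochastic L-BFGS with selected pairs}\label{alg:main}
\textbf{Input:} $x^0$, numbers $\sigma,S>0$, a radius $\varrho\in(0,\infty]$, an integer $\kappa_*\ge1$.

Set $\eta_0=2^{-16}$, $m=2^{25}\kappa_*$, $J=\lceil\log m\rceil$ and $\Theta=\eta_0S\varrho^2$. Starting from $t=0$ and an empty memory, repeat the following attempt.
\begin{enumerate}
\item[A1.] Set $x_0=x^t$, $\nu_0=\nabla f(x^t)$ and $q=\|\nu_0\|_H^2$. If $q=0$, stop. Set $\eta=\min\{\eta_0,\Theta/q\}$ and $\theta=\eta q$.
\item[A2.] For $k=0,\dots,m-1$:
\begin{enumerate}
\item[(a)] Set $s_k=-\eta H\nu_k$. If $\kappa_*S\|s_k\|^2>16\|s_k\|_B^2$, contract along $s_k$.
\item[(b)] Set $x_{k+1}=\Exp_{x_k}(s_k)$ and draw $i_k$ uniformly from $\{1,\dots,N\}$. If $y_{k,i_k}$ is stiff, contract along it.
\item[(c)] Set $\nu_{k+1}=\nu_k+y_{k,i_k}$. If $\|\nu_{k+1}\|_H^2\le q/4$ or $(k+1)\theta\ge\Theta$, set $K=k+1$ and go to A4.
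\end{enumerate}
\item[A3.] Draw $j$ uniformly from $\{0,\dots,m-1\}$ and compute $y_{j,i}$ for all $i$. If one is stiff, contract along it. Otherwise, if $8\kappa_*\ip{s_j}{\bar y_j}\le\|s_j\|_B^2$, expand along $\nu_j$. End the attempt.
\item[A4.] Accept if $\|g_K-\nu_K\|_H^2\le q/16$ and $f(x_K)\le f(x_0)-K\theta/16$. In that case set $x^{t+1}=x_K$, transport the pairs along the path, and increase $t$. If the paths accepted since the memory was last cleared now have total length above $\varrho/2$, clear it.
\item[A5.] If A4 rejects, run Algorithm~\ref{alg:search} with probability $J^{-4}$. End the attempt.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[t]
\caption{Bisection for a stiff difference}\label{alg:search}
\begin{enumerate}
\item[B1.] If the first test in A4 failed, set $k=K$. Otherwise find $k\in\{1,\dots,K\}$ with $f(x_k)-f(x_{k-1})>-\theta/16$, by repeatedly keeping a half of the path on which the average increment of $f$ exceeds $-\theta/16$.
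\item[B2.] Set $e=g_k-\nu_k$, $w=He/(\sqrt q\,\|e\|_H)$, $\mathcal I=\{0,\dots,k-1\}$, $\lambda=2^{-9}$, $\xi=2^{-11}/J$ and $n=mJ/\xi^2$.
\item[B3.] While $|\mathcal I|>1$, do the following. Let $\mathcal I'=\{a,\dots,b-1\}$ consist of the first $\lceil|\mathcal I|/2\rceil$ elements of $\mathcal I$. Draw $n$ independent uniform pairs $(j,i)\in\mathcal I'\times\{1,\dots,N\}$. If a sampled $y_{j,i}$ is stiff, contract along it. Otherwise compute
\[
X=\ip{w}{g_b-g_a}-\frac{|\mathcal I'|}{n}\sum_{(j,i)}\Big[\ip{w}{y_{j,i}}+(\lambda-\xi)\Big(\frac{\ip{s_j}{y_{j,i}}}{\theta}+\frac1m\Big)\Big].
\]
Replace $\mathcal I$ by $\mathcal I'$ if $X\ge0$, and by $\mathcal I\setminus\mathcal I'$ if $X<0$. Decrease $\lambda$ by $2\xi$.
\item[B4.] Now $\mathcal I=\{j\}$. Compute $y_{j,i}$ for all $i$. If one is stiff, contract along it.
\end{enumerate}
\end{algorithm}

The stepsize is fixed within an attempt, and equals $\eta_0$ whenever $q\le S\varrho^2$. There is no linesearch. Products with $B$ are not needed, since $\|s_k\|_B^2=\eta^2\|\nu_k\|_H^2$.

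We describe the method as if the inner path were kept in storage. It can instead be replayed from the sampled indices, at a cost of $O(m)$ evaluations forwards, or $O(mJ)$ backwards with $O(J)$ checkpoints \cite{griewank}. Backward passes are needed only in Algorithm~\ref{alg:search} and when a pair is stored, so replaying does not change our bounds.

Several ingredients are borrowed. The estimator $\nu_k$, the monotonicity of its norm and the rule of stopping on that norm come from SARAH \cite{sarah}; the transported estimator is that of \cite{rsrg}. Our pairs turn \eqref{eq:bfgs} into a space dilation in the sense of Shor \cite{shor}. Learning a preconditioner from failed steps is an idea used in \cite{kunstner,jiang}.

\subsection{Analysis of convergence}

Let $U_0=\{x:f(x)\le f(x^0)\}$, and let $U$ be the set of points within distance $\varrho$ of $U_0$.

\textbf{Assumption 1.} Each $f_i$ is $C^2$ and geodesically convex. On $U$, each $f_i$ is $L$-smooth and $f$ is $S$-strongly convex.

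Then $U_0$ is compact and $f$ has a unique minimizer $x^*$. We put
\[
\kappa=\frac LS,\qquad \Delta_t=f(x^t)-f(x^*),\qquad Q=\frac{\Delta_0}{S\varrho^2}.
\]
For positive definite $B$ and $P$, let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $P^{-1}B$, and define
\[
\Phi(B,P)=\sum_{j=1}^d\log\frac{(1+\lambda_j)^2}{4\lambda_j}.
\]
This is a multiple of the S-divergence \cite{sra}, and $0\le\Phi(B,P)\le\sum_j|\log\lambda_j|$.

\textbf{Assumption 2.} There is a $\delta\ge0$ with the following property. For every $x\in U_0$ there is a self-adjoint $P\succeq\frac12\kappa_*SI$ on $T_x\mathcal M$ with $\Phi(\sigma I,P)\le\delta$ such that, along every path of length at most $\varrho$ starting at $x$,
\begin{equation}\label{eq:P}
\nabla^2f_i\preceq P\preceq\kappa_*\nabla^2f\qquad(i=1,\dots,N).
\end{equation}

The algorithm is not given $P$. Assumption 2 excludes no objective, because Assumption 1 implies it with $P=LI$, $\sigma=L$, $\kappa_*=\lceil\kappa\rceil$ and $\delta=0$. Its purpose is to admit better choices. If $P$ differs from $\sigma I$ in $r$ eigenvalues, each by a factor of at most $R$ in either direction, then $\delta=r\log R$ suffices. The Hessians may oscillate arbitrarily within \eqref{eq:P}.

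The condition $P\succeq\frac12\kappa_*SI$ is only a normalization. If it fails, replace $(P,\sigma,\kappa_*)$ by $(P+\kappa_*SI,\ \sigma+\kappa_*S,\ 2\kappa_*)$. This preserves \eqref{eq:P} and moves each $\lambda_j$ towards $1$, so it does not increase $\Phi$.

\subsubsection{Determinant bounds}

We do not bound the condition number of $H$. Following the potential method of Byrd and Nocedal \cite{bn}, we show that every stored pair moves $B$ towards $P$. Their potential contains a trace, which grows linearly when $B$ overestimates $P$. The function $\Phi$ grows logarithmically in both directions. A \emph{cycle} is the part of a run between two consecutive clearings of the memory, where the start counts as a clearing.

\begin{lemma}\label{lem:det}
A contraction gives $\frac12H\preceq H_+\preceq H$, and an expansion gives $H\preceq H_+\preceq2H$. Under Assumptions 1 and 2, at most $2\delta$ pairs are stored in any cycle.
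\end{lemma}

\subsubsection{Progress of an attempt}

A summand may be stiff on a few steps without being sampled on any of them. It then moves the true gradient while $\nu_k$ shows nothing. Checking every summand on every step would cost $Nm$ evaluations. Algorithm~\ref{alg:search} avoids this product.

\begin{lemma}\label{lem:attempt}
Under Assumption 1, conditionally on the past, every attempt satisfies
\[
\Pr(\text{it is accepted})+2J^4\Pr(\text{it stores a pair})\ge\tfrac34 ,
\]
and uses $O(N+\kappa_*)$ evaluations in expectation.
\end{lemma}

\subsubsection{Convergence results for strongly convex functions}

All implied constants below are absolute. Note that $J=O(\log(2\kappa_*))$. If the algorithm stops, it has found $x^*$, and we set all later iterates equal to $x^*$.

\begin{proposition}\label{prop:main}
Let Assumptions 1 and 2 hold, and let the memory have room for $M\ge2\delta$ pairs. Then Algorithm~\ref{alg:main} never exceeds the memory and evaluates the $f_i$ only in $U$. In every run its outer iterates satisfy
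\[
f(x^T)-f(x^*)\le\frac LS\Big(\frac23\Big)^{T-T_0}\big(f(x^0)-f(x^*)\big),
\qquad T_0=O\big(\delta+(1+\delta^2)Q\big).
\]
The expected number of evaluations needed to compute $x^T$ is
\[
O\big((N+\kappa_*)(T+J^4\delta+J^8\delta^2Q)\big).
\]
In particular, for $0<\varepsilon\le\frac12$, the expected cost of reaching $\Delta_T\le\varepsilon\Delta_0$ is
\begin{equation}\label{eq:cost}
O\Big((N+\kappa_*)\Big(\log\frac\kappa\varepsilon+Q+J^4\delta+J^8\delta^2Q\Big)\Big).
\end{equation}
\end{proposition}

With $P=LI$ and $\varrho^2\ge\Delta_0/S$, the bound \eqref{eq:cost} is $O((N+\kappa)\log(\kappa/\varepsilon))$. No pair is stored in this case, and the argument is essentially that of \cite{sarah,rsrg}. The new content is the case $\delta>0$. For example, if $\varrho=\infty$ and $P$ corrects $r$ eigenvalues by factors of at most $\kappa$, the cost is
\[
O\big((N+\kappa_*)\,(\log(\kappa/\varepsilon)+rJ^4\log\kappa)\big),
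\]
which is only logarithmic in $\kappa$.

The input $\kappa_*$ can be dispensed with. Start with the guess $1$. Whenever a pair is to be stored and the memory is full, discard that pair, clear the memory and double the guess.

\begin{proposition}\label{prop:adapt}
Let Assumption 1 hold and let $M\ge1$. Let $\kappa_*$ be any power of two for which Assumption 2 holds with $\delta=M/2$, and let $J$ correspond to this $\kappa_*$. Then the doubling variant satisfies the error bound of Proposition~\ref{prop:main} with $T_0=O(MJ+M^2Q)$. It computes $x^T$ with $O((N+\kappa_*)(T+MJ^5+M^2J^8Q))$ evaluations in expectation.
\end{proposition}

The smallest admissible $\kappa_*$ is nonincreasing in $M$. All proofs are in the appendices.

\section{Examples}

\subsection{Penalized Karcher means of positive definite matrices}

Consider $p\times p$ positive definite matrices with the affine-invariant metric. The function $\tau(X)=p^{-1/2}\ln\det X$ is affine along geodesics, and its gradient $v$ is a parallel unit field. Let
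\[
f_i=\varphi_i+\frac\gamma2(\tau-\tau_i)^2,\qquad \varphi_i=\frac12\,\mathrm{dist}(\cdot,X_i)^2+h_i ,
\]
where $\gamma\ge0$, the $\tau_i$ are real numbers, and the $h_i$ are convex $C^2$ functions. Since the curvature is nonpositive, $\nabla^2\varphi_i\succeq I$, and we take $S=1$.

Choose a nonoptimal $x^0$ at which $\tau$ equals the mean of the $\tau_i$. Then $G=\|\nabla f(x^0)\|$ does not depend on $\gamma$. With $\varrho=G$ we have $Q\le\frac12$, and $U$ lies in the ball of radius $3G$ about $x^0$. Let $\zeta$ be an integer with $\nabla^2\varphi_i\preceq\zeta I$ on this ball. Assumption 2 holds with $P=\zeta(I+\gamma vv^*)$, $\sigma=\kappa_*=\zeta$ and $\delta=\log(1+\gamma)$. The cost is therefore
\[
O\big((N+\zeta)\,(\log(1/\varepsilon)+\log^8(2\zeta)\log^2(2+\gamma))\big).
\]
For $p\ge2$ the condition number is at least $\gamma/\zeta$, so the bounds of \cite{rsvrg,demidovich,rspider} grow polynomially in $\gamma$.

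\subsection{Outlying eigenvalues}

The outlying directions need not be parallel. Suppose that at each $x\in U_0$, all but $r$ eigenvalues of $A=\nabla^2f(x)$ lie in a fixed interval $[\alpha,\omega\alpha]\subset[S,L]$, and that $\nabla^2f_i(x)\preceq\chi A$ for all $i$. By convexity, $\chi=N$ always works. Suppose also that $\|\nabla^3f_i\|\le L_2$ on $U$, where $\varrho\le S/(2L_2)$.

Along a path of length at most $\varrho$ from $x$, each Hessian changes by at most $S/2$ in norm. Hence $\nabla^2f_i\preceq2\chi A$ and $\nabla^2f\succeq A/2$ there. Let $\tilde A$ be obtained from $A$ by raising the eigenvalues in $[\alpha,\omega\alpha]$ to $\omega\alpha$, so that $A\preceq\tilde A\preceq\omega A$. Then $P=2\chi\tilde A$ satisfies \eqref{eq:P} with $\kappa_*=\lceil4\chi\omega\rceil$. With $\sigma=2\chi\omega\alpha$ we may take $\delta=r\log\kappa$.

After the normalization above, memory $2r\log\kappa$ therefore gives the cost $O((N+\chi\omega)\log(1/\varepsilon))$ plus a term independent of $\varepsilon$. The outliers may be large or small. They affect only the second term.

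\section{Conclusion}

A limited-memory quasi-Newton method on a manifold can match the linear rate of a variance-reduced method that is handed a good preconditioner, with no curvature assumption. The result is a complexity bound: its constants are large and unoptimized, and we report no experiments. The method needs $\sigma$, $S$ and $\varrho$ as inputs. We do not know whether the initial cost in \eqref{eq:cost} is optimal, or whether ordinary secant pairs can achieve the same rate.

\section{Appendices}

\subsection{Bounds along one attempt}\label{app:basic}

The facts in this subsection use only Assumption 1. By \eqref{eq:secant} and convexity, $\ip{s_k}{y_{k,i}}\ge0$. If $y=y_{k,i_k}$ is not stiff, then $H\nu_k=-s_k/\eta$ and $\eta\le1/8$ give
\begin{equation}\label{eq:mono}
\|\nu_{k+1}\|_H^2=\|\nu_k\|_H^2-\frac2\eta\ip{s_k}{y}+\|y\|_H^2\le\|\nu_k\|_H^2-\frac1\eta\ip{s_k}{y}.
\end{equation}
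Together with the stopping rule in A2(c), this shows that whenever $s_k$ is formed,
\begin{equation}\label{eq:range}
q/4<\|\nu_k\|_H^2\le q,\qquad \eta\theta/4<\|s_k\|_B^2\le\eta\theta .
\end{equation}
For any $y=y_{k,i}$ that is not stiff, $\ip{s_k}{y}^2\le\|s_k\|_B^2\|y\|_H^2\le8\|s_k\|_B^2\ip{s_k}{y}$. Hence
\begin{equation}\label{eq:small}
\ip{s_k}{y}\le8\|s_k\|_B^2\le8\eta\theta .
\end{equation}

Next we bound the length $\ell$ of the path. Suppose that $K'$ steps pass the test in A2(a). Each satisfies $\|s_k\|^2\le16\eta\theta/(\kappa_*S)$. Moreover $K'\eta\le m\eta_0=2^9\kappa_*$. Since $(K'-1)\theta<\Theta$ and $\theta\le\Theta$, we also have $K'\theta\le2\Theta$. Thus
\begin{equation}\label{eq:length}
\ell^2\le\frac{16K'^2\eta\theta}{\kappa_*S}\le\frac{2^{13}K'\theta}{S}\le\frac{\varrho^2}4 .
\end{equation}
Acceptance decreases $f$, so all outer iterates lie in $U_0$. When an attempt begins, the accepted paths of the current cycle have total length at most $\varrho/2$. These paths followed by the current attempt therefore form a path of length at most $\varrho$ from the first point of the cycle. In particular, all evaluations take place in $U$.

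\subsection{Determinant bounds}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
For the pair $(Hv,cv)$, formula \eqref{eq:bfgs} and the Sherman--Morrison identity give
\[
B_+=B+(c-1)\frac{vv^*}{\|v\|_H^2},\qquad H_+=H+\Big(\frac1c-1\Big)\frac{(Hv)(Hv)^*}{\|v\|_H^2}.
\]
Since $0\preceq(Hv)(Hv)^*/\|v\|_H^2\preceq H$, the first assertion follows.

Fix a cycle, and let $P$ be the operator of Assumption 2 at its first point, transported along the run. We claim that $\Phi(B_+,P)\le\Phi(B,P)-\frac12$ in each of the following cases:
\begin{enumerate}
\item[(i)] a contraction along $v$ with $8\|v\|_{P^{-1}}^2\le\|v\|_H^2$;
\item[(ii)] an expansion along $v$ with $8\|z\|_P^2\le\|z\|_B^2$, where $z=Hv$.
\end{enumerate}
After replacing $B$ by $P^{-1/2}BP^{-1/2}$ and $v$ by $P^{-1/2}v$, we may assume $P=I$. Then
\[
\Phi+2d=2\log\det(I+H)-\log\det H=2\log\det(I+B)-\log\det B .
\]
A contraction halves $\det H$. The matrix determinant lemma and the identity $H(I+H)^{-1}H=H-H(I+H)^{-1}$ give
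\[
\frac{\det(I+H_+)}{\det(I+H)}=\frac{1+u}2,\qquad 0\le u=\frac{\ip{v}{H(I+H)^{-1}v}}{\|v\|_H^2}\le\frac{\|v\|^2}{\|v\|_H^2}\le\frac18 .
\]
So $\Phi$ changes by $2\log(1+u)-1\le2\log(9/8)-1<-\frac12$. This proves (i). An expansion reads $B_+=B-\frac12(Bz)(Bz)^*/\|z\|_B^2$. The same computation with $(B,z)$ in place of $(H,v)$ proves (ii).

We now return to the original coordinates and check that every stored pair falls under (i) or (ii). By Section~\ref{app:basic}, \eqref{eq:P} holds along the current attempt. By \eqref{eq:secant}, $y_{k,i}=A_{k,i}s_k$ with $0\preceq A_{k,i}\preceq P\preceq\frac{\kappa_*}N\sum_{i'}A_{k,i'}$. Since $0\preceq A\preceq P$ implies $AP^{-1}A\preceq A$, we obtain
\begin{equation}\label{eq:cert}
\|y_{k,i}\|_{P^{-1}}^2\le\ip{s_k}{y_{k,i}},\qquad \|s_k\|_P^2\le\kappa_*\ip{s_k}{\bar y_k}.
\end{equation}
By the first inequality, a contraction along a stiff difference satisfies (i). By the second, an expansion in A3 satisfies (ii), because $H\nu_j$ is a multiple of $s_j$. For a contraction in A2(a), the Cauchy--Schwarz inequality and $P\succeq\frac12\kappa_*SI$ give
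\[
\|s_k\|_H^2\ge\frac{\|s_k\|^4}{\|s_k\|_B^2}>\frac{16\|s_k\|^2}{\kappa_*S}\ge8\|s_k\|_{P^{-1}}^2 ,
\]
which is again (i).

Transporting $B$ and $P$ along an accepted path leaves $\Phi$ unchanged. It is at most $\delta$ at the start of the cycle and is never negative. Hence at most $2\delta$ pairs are stored.
\end{proof}

\subsection{Progress of an attempt}

\begin{proof}[Proof of Lemma~\ref{lem:attempt}]
Condition on the past, so that $H$, $q$, $\eta$ and $\theta$ are fixed. Steps A1--A4 use $O(N+m)$ evaluations. Algorithm~\ref{alg:search} uses $O(J(N+n))=O(J^4(N+m))$ evaluations and is run with probability at most $J^{-4}$. This proves the cost bound.

\emph{Step 1: a good event.} For each $k$ at which an index is drawn, let $u_{k,i}=0$ if $y_{k,i}$ is stiff, and $u_{k,i}=y_{k,i}$ otherwise. Put
\[
\bar u_k=\frac1N\sum_iu_{k,i},\quad a_k=\ip{s_k}{\bar u_k}\ge0,\quad V_k=\bar y_k-\bar u_k,\quad Z_k=\sum_{j<k}(u_{j,i_j}-\bar u_j).
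\]
Terms are taken to be zero after the inner loop has ended. If $V_k\neq0$, then some $y_{k,i}$ is stiff.

The vectors $u_{k,1},\dots,u_{k,N}$ are determined before $i_k$ is drawn, so $Z_k$ is a martingale. Summing \eqref{eq:mono} gives $\sum_k\ip{s_k}{u_{k,i_k}}\le\theta$ in every run, since a final stiff sample contributes zero. Also $\|u_{k,i}\|_H^2\le8\ip{s_k}{u_{k,i}}$. Hence
\[
\mathbb E\sum_ka_k\le\theta,\qquad \mathbb E\|Z_m\|_H^2\le8\theta .
\]
Let $\mathcal G$ be the event that
\[
\sum_ka_k\le8\theta\qquad\text{and}\qquad\max_k\|Z_k\|_H\le\sqrt q/32 .
\]
By Markov's inequality and Doob's maximal inequality, $\Pr(\mathcal G)\ge1-\frac18-2^{13}\eta\ge\frac34$.

The event $\mathcal G$ depends only on the inner loop. Fix an outcome of that loop in $\mathcal G$ which is not accepted. It suffices to show that a pair is then stored with conditional probability at least $1/(2J^4)$. This is clear if the loop ended with a contraction. Two cases remain.

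\emph{Step 2: the attempt reaches A3.} Here $\eta=\eta_0$, since otherwise $\theta=\Theta$ and the loop ends in its first step. At least half of the indices $j<m$ satisfy $a_j\le16\theta/m$. Suppose that such a $j$ is drawn. If some $y_{j,i}$ is stiff, a pair is stored. If none is, then $\bar y_j=\bar u_j$, and \eqref{eq:range} gives
\[
8\kappa_*\ip{s_j}{\bar y_j}\le\frac{128\kappa_*\theta}m=\frac{\eta_0\theta}4\le\|s_j\|_B^2 .
\]
So an expansion takes place. A pair is thus stored with probability at least $\frac12$.

\emph{Step 3: A4 rejects.} We show that Algorithm~\ref{alg:search}, if it is run, stores a pair with probability at least $\frac34$. First we check that the index $k$ of B1 satisfies
\begin{equation}\label{eq:biger}
\|e\|_H=\|g_k-\nu_k\|_H>\sqrt q/16 .
\end{equation}
This is immediate if the first test failed. Otherwise the average increment of $f$ along the path exceeds $-\theta/16$, so B1 succeeds in at most $J$ halvings. By \eqref{eq:convex}, $\ip{g_k}{s_{k-1}}>-\theta/16$. By \eqref{eq:range} and \eqref{eq:small},
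\[
\ip{\nu_k}{s_{k-1}}=-\eta\|\nu_{k-1}\|_H^2+\ip{s_{k-1}}{y_{k-1,i_{k-1}}}\le-\frac\theta4+8\eta\theta\le-\frac\theta8 .
\]
Thus $\ip{e}{s_{k-1}}>\theta/16$. Since $\|s_{k-1}\|_B\le\eta\sqrt q$, this gives \eqref{eq:biger}.

The vector $w$ of B2 satisfies $\|w\|_B=q^{-1/2}$ and $\ip{w}{e}>1/16$. Define two additive functions of a set of steps:
\[
h(\mathcal I)=\sum_{j\in\mathcal I}\ip{w}{V_j},\qquad \mu(\mathcal I)=\sum_{j\in\mathcal I}\Big(\frac{a_j}\theta+\frac1m\Big).
\]
No sampled difference was stiff, so $e=\sum_{j<k}V_j-Z_k$. On $\mathcal G$, the initial interval therefore has $h(\mathcal I)\ge\frac1{16}-\frac1{32}=\frac1{32}$ and $\mu(\mathcal I)\le9$. Hence the invariant
\begin{equation}\label{eq:inv}
h(\mathcal I)\ge\lambda\,\mu(\mathcal I)
\end{equation}
holds at the start, where $\lambda=2^{-9}$.

Consider one round of B3, conditionally on the earlier rounds. Let $X'$ be defined like $X$, with each $y_{j,i}$ replaced by $u_{j,i}$. Either the round stores a pair or $X=X'$. Since $g_b-g_a=\sum_{j\in\mathcal I'}(\bar u_j+V_j)$,
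\[
\mathbb EX'=h(\mathcal I')-(\lambda-\xi)\mu(\mathcal I').
\]
For $u=u_{j,i}$ put $\rho=\ip{s_j}{u}/\theta$. Then $\ip{w}{u}^2\le\|u\|_H^2/q\le8\eta\rho$, and $\rho^2\le8\eta\rho$ by \eqref{eq:small}. There are at most $J$ rounds, so $2^{-10}\le\lambda\le2^{-9}$ throughout and $0<\lambda-\xi<1$. It follows that $(\ip{w}{u}+(\lambda-\xi)\rho)^2\le32\eta\rho\le\rho$. Therefore
\[
\mathrm{Var}\,X'\le\frac{|\mathcal I'|}n\sum_{j\in\mathcal I'}\frac{a_j}\theta
=\frac mn\cdot\frac{|\mathcal I'|}m\cdot\sum_{j\in\mathcal I'}\frac{a_j}\theta
\le\frac m{4n}\,\mu(\mathcal I')^2 .
\]
By Chebyshev's inequality, $|X'-\mathbb EX'|\le\xi\mu(\mathcal I')$ except with probability $m/(4n\xi^2)=1/(4J)$.

Suppose this estimate holds and the round stores no pair. If $X\ge0$, then $h(\mathcal I')\ge(\lambda-2\xi)\mu(\mathcal I')$. If $X<0$, then $h(\mathcal I')<\lambda\mu(\mathcal I')$, and \eqref{eq:inv} gives $h(\mathcal I\setminus\mathcal I')\ge\lambda\mu(\mathcal I\setminus\mathcal I')$. In both cases \eqref{eq:inv} holds for the new interval and the new $\lambda$.

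With probability at least $\frac34$, therefore, either B3 stores a pair or it ends with $\mathcal I=\{j\}$ and $\ip{w}{V_j}\ge2^{-10}/m>0$. In the latter case $V_j\ne0$, so B4 finds a stiff difference. Algorithm~\ref{alg:search} is run with probability $J^{-4}$, which completes the proof.
\end{proof}

\subsection{Convergence results for the strongly convex case}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The statements about the memory and the set $U$ follow from Lemma~\ref{lem:det} and Section~\ref{app:basic}. Fix $T$ and consider the run up to its $T$-th acceptance. The two counts that follow also hold for any shorter initial part of the run.

\emph{Counting pairs.} By \eqref{eq:length} and the second test in A4, the accepted path from $x^t$ has length $\ell_t$ with $\ell_t^2\le2^{17}(\Delta_t-\Delta_{t+1})/S$. Let $F$ be the number of clearings in A4. The Cauchy--Schwarz inequality gives
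\[
\frac{F\varrho}2\le\sum_{t<T}\ell_t\le\sqrt{2^{17}T\Delta_0/S},\qquad\text{so}\qquad F\le2^{10}\sqrt{TQ}.
\]
When $\varrho=\infty$ we have $F=Q=0$. By Lemma~\ref{lem:det}, the total number of stored pairs is at most
\begin{equation}\label{eq:pairs}
n_T=2\delta\big(1+2^{10}\sqrt{TQ}\big).
\end{equation}

\emph{Counting truncated attempts.} Call an accepted attempt \emph{truncated} if $\|\nu_K\|_H^2>q/4$. Such an attempt has $K\theta\ge\Theta$, so it decreases $f$ by at least $\Theta/16=2^{-20}S\varrho^2$. There are thus at most $2^{20}Q$ of them.

\emph{The rate.} We follow $q=\|\nabla f(x^t)\|_H^2$ through the run. Acceptance gives $\|g_K\|_H\le\|\nu_K\|_H+\sqrt q/4$. It multiplies $q$ by at most $25/16$ if the attempt is truncated, and by at most $9/16$ otherwise.

By Lemma~\ref{lem:det}, an expansion at most doubles $q$ and a contraction does not increase it. If the memory holds $c$ contractions, then $H\succeq2^{-c}\sigma^{-1}I$, so clearing it multiplies $q$ by at most $2^c$. For the analysis, clear the memory once more at the end. Each stored pair then contributes a factor of at most $2$, and $H=\sigma^{-1}I$ at both ends of the run. Hence
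\begin{equation}\label{eq:grad}
\|\nabla f(x^T)\|^2\le2^{n_T}\Big(\frac{25}9\Big)^{2^{20}Q}\Big(\frac9{16}\Big)^T\|\nabla f(x^0)\|^2 .
\end{equation}

We also have $2S\Delta_t\le\|\nabla f(x^t)\|^2\le2L\Delta_t$. The first inequality is strong convexity along a geodesic from $x^t$ to $x^*$. The second is smoothness along the gradient step with stepsize $1/L$. Both segments lie in $U_0$.

By \eqref{eq:pairs}, $n_T\le2\delta+T/5+5\cdot2^{20}\delta^2Q$. Since $2^{1/5}\cdot\frac9{16}<\frac23$, inequality \eqref{eq:grad} yields $\Delta_T\le\kappa(2/3)^{T-T_0}\Delta_0$ with $T_0=O(\delta+(1+\delta^2)Q)$.

\emph{The cost.} Let $\mathcal A$ be the number of attempts until the $T$-th acceptance, or until the algorithm stops. Fix an integer $l$. Sum the inequality of Lemma~\ref{lem:attempt} over the first $\min\{\mathcal A,l\}$ attempts and take expectations. Whether an attempt is among these is determined by its past, so
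\[
\tfrac34\,\mathbb E\min\{\mathcal A,l\}\le T+2J^4n_T .
\]
Let $l\to\infty$ and use $J^4\delta\sqrt{TQ}\le T+J^8\delta^2Q$. This gives $\mathbb E\mathcal A=O(T+J^4\delta+J^8\delta^2Q)$. Each attempt has conditional expected cost $O(N+\kappa_*)$, which proves the bound on the cost of $x^T$. Taking $T=\lceil T_0+\log(\kappa/\varepsilon)/\log(3/2)\rceil$ gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adapt}]
Section~\ref{app:basic}, Lemma~\ref{lem:attempt} and the first assertion of Lemma~\ref{lem:det} do not use Assumption 2. They therefore hold for every value of the guess, and so do the bounds on $F$ and on the number of truncated attempts.

If the guess reaches $\kappa_*$, a new cycle begins at that moment, and Lemma~\ref{lem:det} shows that the memory never overflows again. So the guess never exceeds $\kappa_*$, and there are at most $\log\kappa_*\le J$ overflows. The number of pairs produced, including discarded ones, is thus at most
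\[
n_T=(M+1)\big(1+J+2^{10}\sqrt{TQ}\big).
\]
A smaller guess has smaller values of $m$ and $J$. Hence Lemma~\ref{lem:attempt} holds for every attempt with the values belonging to $\kappa_*$, provided a discarded pair is counted as stored.

The arguments for the rate and the cost now apply with this $n_T$. They give the stated bounds, because $n_T\le T/5+O(MJ+M^2Q)$ and $J^4n_T=O(T+MJ^5+M^2J^8Q)$.
\end{proof}

\end{document}
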